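\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PT}{\mathcal{P}_T^*}
\newcommand{\ST}{\mathcal{S}_T^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Simpler Proof of the Dynamic Regret Bounds\\ for Non-degenerate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Yi, Jin and Zhou proved that, for strongly convex and smooth losses, a constant number of gradient steps per round gives a dynamic regret controlled both by the path-length and by the squared path-length of the minimizers. Their proof, like the later analyses we know, treats the two quantities separately. We prove the theorem, with its original hypotheses and constants, by a single argument. The learner's error is at most the average of its previous error and twice the movement of the minimizer. Every nondecreasing convex function preserves this relation, and the resulting inequalities telescope. A linear function gives one bound and a quadratic function gives the other. The proof starts from the definitions and quotes no convergence theorem. It also covers the companion theorems for semi-strongly convex and for self-concordant losses.
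\end{abstract}

\noindent\textbf{Keywords:} Dynamic regret, Path-length, Jensen's inequality

\section{Introduction}
In online convex optimization, a learner commits to a point $\x_t$ of a convex set $\X\subseteq\R^d$, is shown a convex loss $f_t$, and pays $f_t(\x_t)$. When the losses drift, a natural benchmark is the sequence of minimizers $\x_t^*$ of $f_t$ over $\X$. The learner's excess loss over $T$ rounds is the \emph{dynamic regret}
\[
R_T^*=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x_t^*)\big).
\]
Bounds on $R_T^*$ have to account for the amount of drift. Two measures of it are the path-length and the squared path-length,
\[
\PT=\sum_{t=2}^T\|\x_t^*-\x_{t-1}^*\|,\qquad
\ST=\sum_{t=2}^T\|\x_t^*-\x_{t-1}^*\|^2 .
\]
The main theorem of \citet{Zhang17} bounds $R_T^*$ by each of them, for a learner that takes several gradient steps per round on strongly convex and smooth losses.

This paper shows that one summation is enough for both bounds. Let $e_t=\|\x_t-\x_t^*\|$ be the error and $d_t=\|\x_t^*-\x_{t-1}^*\|$ the drift. Each round halves the distance to the current minimizer, so $e_t\le\frac12e_{t-1}+d_t$. We read the right side as an average:
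\begin{equation}\label{eq:avg}
e_t\le\frac{e_{t-1}+2d_t}{2},\qquad t=2,\dots,T.
\end{equation}
In this form the inequality passes through any nondecreasing convex function, so it no longer matters whether the loss grows linearly or quadratically with the error. We use this as follows.
\begin{itemize}
\item For strongly convex and smooth functions, we prove the main theorem at full strength from one chain of inequalities and one telescoping sum. Sections~\ref{sec:main} and~\ref{sec:avg} contain the whole proof.
\item For semi-strongly convex and smooth functions, the same proof applies once the end of the chain is changed.
\item For self-concordant functions, we reach \eqref{eq:avg} by following the distance to the minimizer directly. This avoids the conversion from distances to Newton decrements and back, which is the longest part of the original analysis.
\end{itemize}

\section{Related Work}
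Dynamic regret and the path-length go back to \citet{Zinkevich03}. For strongly convex and smooth losses, \citet{Mokhtari16} obtained $O(\PT)$ regret by combining the contraction of a gradient step with the triangle inequality. \citet{Zhang17} added the bound in $\ST$ through a second recursion, on squared distances. These two papers are the closest to ours, and the plan of contracting and then paying for the drift is theirs.

We know of no later proof of the theorem as stated. \citet{ZhaoZhang21} quote it and add a bound in the functional variation. Following \citet{Yang16}, they also give a short analysis of the greedy learner $\x_t=\x_{t-1}^*$, which needs exact minimization. \citet{Zhao18} reach the same order with one gradient per round, but they assume that all nonzero drifts are comparable, and their constants grow with the condition number. The first-order bounds of \citet{Chang20} either have such constants or use a number of inner steps that grows with $t$. Under constraints they also carry a term proportional to $\sum_t\|\nabla f_t(\x_t^*)\|$.

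Recursions of the form $e_t\le\gamma e_{t-1}+d_t$ are standard in time-varying optimization \citep{Simonetto17}, and \citet{Hadiji24} bound the squared tracking error of contractive algorithms by the squared path-length. Our Lemma~\ref{lem:avg} is an instance of Jensen's inequality. We claim no novelty for it as an inequality, only for its use in place of the separate analyses.

The one-step estimates are classical, and we derive them in full. The one for a gradient step is the three-point argument \citep{Nesterov04,Beck09}. It gives the same contraction factors as in \citet{Zhang17}, who take the semi-strongly convex case from \citet{Necoara19}. The one for a Newton step uses the familiar device of averaging the Hessian along a segment \citep{Renegar01,Dvurechensky24}. Estimates in the Hessian norm at the minimizer also appear in \citet{TranDinh15}.

\section{Dynamic Regret with Multiple Updates}
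We state the results one function class at a time. Theorems~\ref{thm:main}, \ref{thm:semi} and~\ref{thm:self} are due to \citet{Zhang17}, and Theorem~\ref{thm:main} is the main one. In the first two subsections, $\X$ is nonempty, closed and convex, the losses are differentiable, and $\Pi_\X$ is the Euclidean projection onto $\X$.

\subsection{Strongly Convex and Smooth Functions}
\begin{assumption}\label{asp:strong}
There are $\lambda,L,G>0$ such that, for every $t$ and all $\x,\y\in\X$, we have $\|\nabla f_t(\x)\|\le G$ and
\begin{equation}\label{eq:curv}
\frac\lambda2\|\y-\x\|^2\le f_t(\y)-f_t(\x)-\ip{\nabla f_t(\x)}{\y-\x}\le\frac L2\|\y-\x\|^2 .
\end{equation}
\end{assumption}
The left inequality is strong convexity and the right one is smoothness. Nothing is assumed outside $\X$.

Online Multiple Gradient Descent (OMGD) starts at any $\x_1\in\X$. After round $t$, it obtains $\x_{t+1}$ from $\x_t$ by applying $K$ times the map
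\[
\bu\mapsto\Pi_\X\big(\bu-\eta\nabla f_t(\bu)\big).
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{asp:strong}, run OMGD with $0<\eta\le1/L$ and $K=\lceil\frac{1/\eta+\lambda}{2\lambda}\ln4\rceil$. Then, for every $\alpha>0$,
\[
R_T^*\le\min\left\{
\begin{aligned}
&2G\PT+2G\|\x_1-\x_1^*\|,\\
&\frac1{2\alpha}\sum_{t=1}^T\|\nabla f_t(\x_t^*)\|^2+2(L+\alpha)\ST+(L+\alpha)\|\x_1-\x_1^*\|^2 .
\end{aligned}\right.
\]
\end{thm}

The original proof has three parts. It derives the contraction by recasting the update as an auxiliary minimization problem and applying a quoted growth lemma twice. It then sets up and sums a recursion for the squared errors. Finally it returns to the argument of \citet{Mokhtari16}, which sets up and sums a recursion for the errors themselves. Our proof gets the contraction by expanding a square, and replaces the other two parts by the single telescoping sum of Lemma~\ref{lem:avg}. The first change only streamlines a known computation. The second removes one of the two regret analyses.

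Because the lemma allows any nondecreasing convex function, it also sharpens the second bound: the choice between a linear and a quadratic charge can be made round by round.

\begin{cor}\label{cor:huber}
In the setting of Theorem~\ref{thm:main}, with $e_1=\|\x_1-\x_1^*\|$ and $d_t=\|\x_t^*-\x_{t-1}^*\|$,
\[
R_T^*\le\frac1{2\alpha}\sum_{t=1}^T\|\nabla f_t(\x_t^*)\|^2
+2\sum_{t=2}^T\min\{Gd_t,(L+\alpha)d_t^2\}+\min\{2Ge_1,(L+\alpha)e_1^2\}.
\]
\end{cor}

\subsection{Semi-strongly Convex and Smooth Functions}
\begin{assumption}\label{asp:semi}
Assumption~\ref{asp:strong} holds with $\lambda=0$. Each $f_t$ has a nonempty set $\X_t^*$ of minimizers over $\X$, and for some $\beta>0$,
\[
f_t(\x)-\min_\X f_t\ge\frac\beta2\|\x-\Pi_{\X_t^*}(\x)\|^2\qquad\text{for every $t$ and all }\x\in\X .
\]
\end{assumption}
Minimizers need not be unique here, so the drift is taken to be
\[
d_t=\sup_{\x\in\X}\|\Pi_{\X_t^*}(\x)-\Pi_{\X_{t-1}^*}(\x)\|,
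\]
with $\PT=\sum_{t=2}^Td_t$ and $\ST=\sum_{t=2}^Td_t^2$. Let $G_T^*=\sum_{t=1}^T\sup_{\x\in\X_t^*}\|\nabla f_t(\x)\|^2$ and $e_1=\|\x_1-\Pi_{\X_1^*}(\x_1)\|$.

\begin{thm}\label{thm:semi}
Under Assumption~\ref{asp:semi}, run OMGD with $0<\eta\le1/L$ and $K=\lceil\frac{1/\eta+\beta}{\beta}\ln4\rceil$. Then, for every $\alpha>0$,
\[
R_T^*\le\min\Big\{2G\PT+2Ge_1,\ \frac{G_T^*}{2\alpha}+2(L+\alpha)\ST+(L+\alpha)e_1^2\Big\}.
\]
\end{thm}

\subsection{Self-concordant Functions}
For a convex $C^3$ function $f$ on an open convex set, write $\|\h\|_\x=(\h^\top\nabla^2f(\x)\h)^{1/2}$. The function is \emph{self-concordant} if it tends to infinity at every boundary point of its domain and $|D^3f(\x)[\h,\h,\h]|\le2\|\h\|_\x^3$ for all $\x$ and $\h$.

\begin{assumption}\label{asp:self}
Each $f_t$ is self-concordant on its domain $\X_t$, has a positive definite Hessian there, and has a minimizer $\x_t^*\in\X_t$.
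\end{assumption}

Online Multiple Newton Update (OMNU) starts at any $\x_1\in\X_1$. It obtains $\x_{t+1}$ from $\x_t$ by repeating, with $f=f_t$, the damped Newton step
\begin{equation}\label{eq:newton}
\bu\mapsto\bu-\frac{[\nabla^2f(\bu)]^{-1}\nabla f(\bu)}{1+\nu(\bu)},\qquad
\nu(\bu)=\big(\nabla f(\bu)^\top[\nabla^2f(\bu)]^{-1}\nabla f(\bu)\big)^{1/2}.
\end{equation}
Distances in round $t$ are measured by $\|\h\|_{(t)}=(\h^\top\nabla^2f_t(\x_t^*)\h)^{1/2}$. Thus $d_t=\|\x_t^*-\x_{t-1}^*\|_{(t)}$, and again $\PT=\sum_{t=2}^Td_t$ and $\ST=\sum_{t=2}^Td_t^2$. For $T\ge2$, let $\mu$ be the least number such that
\begin{equation}\label{eq:mu}
\|\h\|_{(t)}\le\sqrt\mu\,\|\h\|_{(t-1)}\qquad\text{for all $\h$ and }t=2,\dots,T.
\end{equation}

\begin{thm}\label{thm:self}
Let Assumption~\ref{asp:self} hold, and let $d_t\le1/12$ for all $t\ge2$. In the first round of OMNU, take enough steps to ensure
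\begin{equation}\label{eq:warm}
\|\x_2-\x_1^*\|_{(1)}\le\frac1{12\sqrt\mu};
\end{equation}
$O\big(1+f_1(\x_1)-f_1(\x_1^*)+\ln\ln\max\{\mu,3\}\big)$ steps suffice. In each later round, take $K=\max\{0,\lceil\log_4(16\mu)\rceil\}$ steps. Then $\x_t\in\X_t$ for $t=1,\dots,T$, and
\[
R_T^*\le\min\Big\{\frac13\PT,\,4\ST\Big\}+f_1(\x_1)-f_1(\x_1^*)+\frac1{36}.
\]
\end{thm}

\section{Analysis}
Each proof establishes \eqref{eq:avg} and then applies the same lemma.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\begin{lemma}\label{lem:avg}
Let nonnegative numbers $e_t$ and $d_t$ satisfy \eqref{eq:avg}. For every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$,
\[
\sum_{t=1}^T\varphi(e_t)\le2\varphi(e_1)+\sum_{t=2}^T\varphi(2d_t).
\]
\end{lemma}

Fix a round, with loss $f$ and minimizer $\bw$, and consider a step $\bv=\Pi_\X(\bu-\eta\nabla f(\bu))$ from $\bu\in\X$. The first-order optimality conditions for $\bv$ and $\bw$ are
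\[
\ip{\bu-\bv}{\bv-\bw}\ge\eta\ip{\nabla f(\bu)}{\bv-\bw}
\qquad\text{and}\qquad
\ip{\nabla f(\bw)}{\bv-\bw}\ge0 .
\]
Therefore
\begin{align}
\|\bu-\bw\|^2-\|\bv-\bw\|^2
&=2\ip{\bu-\bv}{\bv-\bw}+\|\bv-\bu\|^2\notag\\
&\ge2\eta\Big(\ip{\nabla f(\bu)}{\bv-\bu}+\tfrac L2\|\bv-\bu\|^2+\ip{\nabla f(\bu)}{\bu-\bw}\Big)\notag\\
&\ge2\eta\big(f(\bv)-f(\bw)\big)+\eta\lambda\|\bu-\bw\|^2\label{eq:chain}\\
&\ge\eta\lambda\|\bv-\bw\|^2+\eta\lambda\|\bu-\bw\|^2 .\notag
\end{align}
The first inequality uses the condition for $\bv$ and $\eta L\le1$. The second uses both sides of \eqref{eq:curv} at $\x=\bu$. The third uses the left side of \eqref{eq:curv} at $\x=\bw$ and the condition for $\bw$.

Rearranging gives $\|\bv-\bw\|^2\le(1-\theta)\|\bu-\bw\|^2\le\exp(-\theta)\|\bu-\bw\|^2$, where $\theta=\frac{2\lambda}{1/\eta+\lambda}$. Since $K\theta\ge\ln4$, the $K$ steps of a round at least halve the distance to $\bw$. So for $e_t=\|\x_t-\x_t^*\|$ and $d_t=\|\x_t^*-\x_{t-1}^*\|$ we have
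\[
e_t\le\|\x_t-\x_{t-1}^*\|+d_t\le\tfrac12e_{t-1}+d_t,
\]
which is \eqref{eq:avg}. By convexity and the gradient bound, and by smoothness, respectively,
\begin{align}
f_t(\x_t)-f_t(\x_t^*)&\le Ge_t,\label{eq:lin}\\
f_t(\x_t)-f_t(\x_t^*)&\le\|\nabla f_t(\x_t^*)\|\,e_t+\frac L2e_t^2
\le\frac{\|\nabla f_t(\x_t^*)\|^2}{2\alpha}+\frac{L+\alpha}2e_t^2 .\label{eq:quad}
\end{align}
Lemma~\ref{lem:avg} with $\varphi(r)=Gr$ and with $\varphi(r)=\frac{L+\alpha}2r^2$ now gives the two bounds. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{sec:avg}
Applying $\varphi$ to \eqref{eq:avg} gives $2\varphi(e_t)\le\varphi(e_{t-1})+\varphi(2d_t)$, that is,
\[
\varphi(e_t)\le\varphi(e_{t-1})-\varphi(e_t)+\varphi(2d_t).
\]
Sum over $t=2,\dots,T$, drop $-\varphi(e_T)\le0$, and add $\varphi(e_1)$ to both sides. \qed

\medskip
The proof of the main theorem is now complete. The remaining subsections concern the other statements.

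\subsection{Proof of Corollary~\ref{cor:huber}}
For $0\le s\le e_t$, let $\y$ be the point of the segment $[\x_t^*,\x_t]$ at distance $s$ from $\x_t^*$. Bound $f_t(\x_t)-f_t(\y)$ as in \eqref{eq:lin} and $f_t(\y)-f_t(\x_t^*)$ as in \eqref{eq:quad}. Minimizing over $s$ gives
\[
f_t(\x_t)-f_t(\x_t^*)\le\frac{\|\nabla f_t(\x_t^*)\|^2}{2\alpha}+\varphi(e_t),\qquad
\varphi(r)=\min_{0\le s\le r}\Big\{G(r-s)+\frac{L+\alpha}2s^2\Big\}.
\]
This is the Huber function. It vanishes at $0$ and has derivative $\min\{G,(L+\alpha)r\}$, so it is nonnegative, nondecreasing and convex. Apply Lemma~\ref{lem:avg} and use $\varphi(r)\le\min\{Gr,\frac{L+\alpha}2r^2\}$. \qed

\subsection{Proof of Theorem~\ref{thm:semi}}
Fix a round and let $\delta(\cdot)$ be the distance to its set of minimizers. Inequality \eqref{eq:chain} holds with $\lambda=0$ and with $\bw$ the minimizer nearest to $\bu$. Since $\delta(\bv)\le\|\bv-\bw\|$, it gives
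\[
\delta(\bu)^2-\delta(\bv)^2\ge2\eta\big(f(\bv)-f(\bw)\big)\ge\eta\beta\,\delta(\bv)^2 .
\]
Hence $\delta(\bv)^2\le(1-\theta)\delta(\bu)^2$ with $\theta=\frac\beta{1/\eta+\beta}$. Again $K\theta\ge\ln4$, so a round at least halves $\delta$. Choose $\x_t^*=\Pi_{\X_t^*}(\x_t)$ and put $e_t=\|\x_t-\x_t^*\|$. Then
\[
e_t\le\|\x_t-\Pi_{\X_{t-1}^*}(\x_t)\|+d_t\le\tfrac12e_{t-1}+d_t .
\]
The theorem follows from \eqref{eq:lin}, \eqref{eq:quad} and Lemma~\ref{lem:avg} as before. \qed

\subsection{Proof of Theorem~\ref{thm:self}}
The regret bound rests on one textbook property of a self-concordant $f$ \citep[Theorems~4.1.5 and~4.1.6]{Nesterov04}. If $\x$ is in the domain and $\rho=\|\y-\x\|_\x<1$, then $\y$ is in the domain and
\begin{equation}\label{eq:dikin}
(1-\rho)^2\,\nabla^2f(\x)\preceq\nabla^2f(\y)\preceq(1-\rho)^{-2}\,\nabla^2f(\x).
\end{equation}
From it we derive the following lemma.

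\begin{lemma}\label{lem:newton}
Let $f$ be self-concordant, with positive definite Hessian and minimizer $\bw$, and let $r=\|\bu-\bw\|_\bw\le1/6$. Then $\bu$ is in the domain, $f(\bu)-f(\bw)\le r^2$, and the step \eqref{eq:newton} maps $\bu$ to a point $\bv$ with $\|\bv-\bw\|_\bw\le4r^2$.
\end{lemma}

Starting from a distance $r\le1/6$, the first step therefore leaves at most $\frac23r\le\frac19$, and each later step multiplies the distance by at most $\frac49<\frac12$. As $2^K\ge4\sqrt\mu$, the distance after $K$ steps is at most
\begin{equation}\label{eq:Ksteps}
2^{1-K}r\le\frac r{2\sqrt\mu}.
\end{equation}

Put $e_t=\|\x_t-\x_t^*\|_{(t)}$ for $t\ge2$, and \emph{define} $e_1=1/6$. If $e_{t-1}\le1/6$, then $\|\x_t-\x_{t-1}^*\|_{(t-1)}\le e_{t-1}/(2\sqrt\mu)$, by \eqref{eq:warm} when $t=2$ and by \eqref{eq:Ksteps} when $t>2$. With \eqref{eq:mu}, this gives
\[
e_t\le\tfrac12e_{t-1}+d_t\le\tfrac1{12}+\tfrac1{12}=\tfrac16 .
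\]
By induction, \eqref{eq:avg} holds and $e_t\le1/6$ for all $t$. In particular $\x_t\in\X_t$. Lemma~\ref{lem:newton}, followed by Lemma~\ref{lem:avg} with $\varphi(r)=r^2$, yields
\[
\sum_{t=2}^T\big(f_t(\x_t)-f_t(\x_t^*)\big)\le\sum_{t=2}^Te_t^2\le e_1^2+4\ST=\frac1{36}+4\ST .
\]
The bound in $\PT$ needs no separate argument, because $d_t\le1/12$ implies $4\ST\le\frac13\PT$.

It remains to count the steps of the first round. This is an offline question, and like \citet{Zhang17} we rely on the standard theory for it. A step \eqref{eq:newton} stays in the domain and lowers $f$ by at least $\nu-\ln(1+\nu)$, where $\nu=\nu(\bu)$; and $\|\bu-\bw\|_\bu\le\nu/(1-\nu)$ when $\nu<1$ \citep[Theorems~4.1.12 and~4.1.13]{Nesterov04}. So some iterate $\bu$ among the first $O(1+f_1(\x_1)-f_1(\x_1^*))$ has $\nu\le1/8$. There $\|\bu-\bw\|_\bu\le1/7$, and \eqref{eq:dikin} gives $\|\bu-\bw\|_\bw\le1/6$. By Lemma~\ref{lem:newton}, the distance after $j$ further steps is at most $\frac14(2/3)^{2^j}$. Hence $j=O(1+\ln\ln\max\{\mu,3\})$ ensures \eqref{eq:warm}. \qed

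\subsection{Proof of Lemma~\ref{lem:newton}}
By \eqref{eq:dikin}, the segment $[\bw,\bu]$ lies in the domain, and on it $\nabla^2f\preceq\frac{36}{25}\nabla^2f(\bw)$. Since $\nabla f(\bw)=0$, Taylor's formula gives $f(\bu)-f(\bw)\le\frac{18}{25}r^2\le r^2$.

The step \eqref{eq:newton} and the local norms are affine invariant, so we may choose coordinates in which $\bw=0$ and $\nabla^2f(\bu)=I$. By \eqref{eq:dikin} at $\bw$, the norms $\|\cdot\|$ and $\|\cdot\|_\bw$ then differ by a factor of at most $6/5$. In particular $\rho:=\|\bu\|\le\frac65r\le\frac15$. We have $\nabla f(\bu)=M\bu$ with $M=\int_0^1\nabla^2f(\bu-s\bu)\,ds$, and \eqref{eq:dikin} at $\bu$ shows that the eigenvalues of the symmetric matrix $M$ lie between
\[
\int_0^1(1-s\rho)^2\,ds\ge1-\rho
\qquad\text{and}\qquad
\int_0^1(1-s\rho)^{-2}\,ds=\frac1{1-\rho}.
\]
Thus $\nu(\bu)=\|M\bu\|\le\rho/(1-\rho)$, and the damping factor $c=1/(1+\nu(\bu))$ lies in $[1-\rho,1]$. The eigenvalues of $cM$ therefore lie in $[(1-\rho)^2,(1-\rho)^{-1}]\subseteq[1-2\rho,1+2\rho]$. Since $\bv=(I-cM)\bu$, we get $\|\bv\|\le2\rho^2$, and so
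\[
\|\bv\|_\bw\le\tfrac65\cdot2\big(\tfrac65r\big)^2=\tfrac{432}{125}r^2\le4r^2 .
\]
This proves the lemma. \qed

\section{Conclusion and Future Work}
The path-length and squared path-length bounds of \citet{Zhang17} are two cases of one inequality, which holds for any learner that halves its distance to the current minimizer in each round. For each of the three function classes, what is left to check is this halving and a one-round bound on the loss. The original constants then follow unchanged.

The argument uses the fact that the comparators minimize the losses, so it says nothing about arbitrary comparator sequences. We also do not know whether the functional-variation bound of \citet{ZhaoZhang21}, which rests on a contraction of function values, can be obtained from the same recursion.

\end{document}
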